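# Partial ellipsoidal approximation for quadratic optimization over ellipsoids without a common center

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how well a bounded, strictly feasible intersection of $m$ convex quadratic constraints can be replaced by a subset described by $T$ such constraints, with auxiliary variables allowed. If the subset and one extra feasible point are chosen independently of the quadratic objective, the best worst-case approximation bound, relative to the range of the objective, is $(1+o(1))T/m^2$ for $T=o(m)$. A grouping scheme attains it. In contrast to the concentric case, for small $T$ this gain cannot come from enclosing the feasible set in a dilate of the subset: the best worst-case dilation factor remains $(1-o(1))m$ whenever $T=o((\log m/\log\log m)^2)$. The factor falls to $o(m)$ for some $T=\exp(O((\log\log m)^2))$, and it is $\Theta(\sqrt m)$ when $T/m$ stays away from $0$ and $1$.

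**Keywords** Quadratically constrained quadratic optimization · Ellipsoidal approximation · Analytic center

**Mathematics Subject Classification** 90C20 · 90C26 · 52A27

## 1 Introduction

We consider the problem

$$
(\mathrm P)\qquad \max\ f(x)\quad\text{s.t.}\quad x\in\Omega:=\{x\in\mathbb R^n: s_i(x)\ge0,\ i=1,\dots,m\},
$$

where $f,s_1,\dots,s_m$ are polynomials of degree at most two and every $s_i$ is concave. The quadratic part $x^\top A_0x$ of $f$ may be indefinite. The following is assumed throughout.

**Assumption 1** The set $\Omega$ is bounded, and some point satisfies $s_i>0$ for all $i$.

For concentric constraints $x^\top A_ix\le1$ and a homogeneous objective, Xu, Li and Xia (2023) split the constraints into $T$ groups and replace each group by one ellipsoid. The resulting subset contains $\Omega$ after dilation by $\sqrt{\lceil m/T\rceil}$. This raises the bound $1/m$ of Henrion et al. (2001) to $1/\lceil m/T\rceil$.

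Without a common center, a single ellipsoid gives the dilation factor $m$ and the bound $1/m^2$ (Zhang and Xia 2026). The grouping argument no longer applies, because it uses the nonnegativity of each $x^\top A_ix$. What, then, do $T$ ellipsoids gain over one?

Call a compact set with nonempty interior a *$T$-body* if it is defined by at most $T$ convex quadratic inequalities. A *$T$-model* is an affine image of a $T$-body of any dimension. Optimizing $f$ over a $T$-model is thus a quadratic problem with $T$ convex constraints. We study two quantities, in which $\Omega$ ranges over all dimensions $n$.

- $\alpha(m,T)$ is the supremum of all $\alpha$ such that every $\Omega$ has a $T$-model $\mathscr M\subseteq\Omega$ and a point $x_0\in\Omega$ satisfying, for every quadratic $f$,
$$
\max_{\mathscr M\cup\{x_0\}}f-f_{\min}\ \ge\ \alpha\,(f_{\max}-f_{\min}).
$$
- $\rho(m,T)$ is the infimum of all $\rho>0$ such that every $\Omega$ has a $T$-model with $\mathscr M\subseteq\Omega\subseteq a+\rho\mathscr M$ for some vector $a$.

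Our main result is that, for $1\le T\le m-2$,

$$
\frac1{(m+1)(\lceil m/T\rceil+21)}\ \le\ \alpha(m,T)\ \le\ \frac T{(m-T-1)^2}.
$$

Hence $T$ constraints gain a factor of $T$, asymptotically and no more, when $T=o(m)$.

The concentric theory would now suggest $\rho(m,T)\approx m/\sqrt T$. This is false for small $T$. Even $(\log m)^{1.99}$ constraints leave the dilation factor at $(1-o(1))m$. We also show that quasi-polylogarithmically many constraints do reduce it. Halving the number of constraints costs a factor $\Theta(\sqrt m)$, against $\sqrt2$ in the concentric case.

Section 2 collects preliminaries and earlier work. Section 3 gives the scheme and proves its optimality. Section 4 treats the dilation factor, Section 5 gives an example, and Section 6 concludes.

**Notation.** $f_{\min}$ and $f_{\max}$ are the extreme values of $f$ on $\Omega$. We write $A\succeq0$ for a positive semidefinite matrix, $\mathrm{Tr}$ for the trace, and $e_i$ for the unit vectors. The simplex $\Delta=\mathrm{conv}\{e_1,\dots,e_m\}$, viewed in its affine hull, is an instance of $\Omega$ with $m$ constraints.

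## 2 Preliminary

### 2.1 The analytic center

Move the analytic center of $\Omega$, the maximizer of $\sum_i\log s_i$, to the origin. Divide each $s_i$ by its value there. Then

$$
s_i=u_i-q_i,\qquad u_i(x)=1-a_i^\top x,\qquad q_i(x)=x^\top A_ix,\qquad A_i\succeq0,\qquad\sum_ia_i=0 .
$$

We use this normalization from now on. It gives

$$
\sum_iu_i(x)=m\ \ \text{for all }x,\qquad 0\le q_i(x)\le u_i(x)\le m\ \ \text{for }x\in\Omega. \tag{1}
$$

For $x\in\Omega$, (1) yields $s_i(-x/m)\ge(1+1/m)(1-u_i(x)/m)\ge0$. Thus

$$
-\Omega/m\subseteq\Omega. \tag{2}
$$

The same normalization applies to a $T$-body $C$. Discard the constraints that are the zero polynomial. The others are strict on the interior of $C$, since a concave polynomial with a local minimum is constant. After translation and scaling, with at most $T$ indices $t$,

$$
C=\{v: b_t^\top v+v^\top B_tv\le1\ \ \forall t\},\qquad B_t\succeq0,\qquad\sum_tb_t=0 . \tag{3}
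$$

Summing the constraints shows that $B:=\sum_tB_t$ satisfies $v^\top Bv\le T$ on $C$.

### 2.2 Approximation approaches

Ellipsoids at the analytic center were studied by Jarre (1991) and applied to (P) by Fu et al. (1998), with a correction by Zhang and Xia (2022). The sharp form is due to Zhang and Xia (2026): there is an ellipsoid $\mathscr E$ centered at the origin with $\mathscr E\subseteq\Omega\subseteq m\mathscr E$. In particular,

$$
\rho(m,T)\le m. \tag{4}
$$

Their bound $1/m^2$ is the best guarantee for (P) we know of that depends only on $m$. Semidefinite relaxation gives a logarithmic ratio for concentric constraints (Nemirovski et al. 1999). Its extensions by Tseng (2003) and Xia et al. (2014) depend on how deep a given point lies inside all the ellipsoids. Subproblems with a fixed number of quadratic constraints were shown to be tractable by Bienstock (2016).

Approximation by polytopes with few vertices or facets, and by their projections, is studied by Barvinok (2014) and Litvak et al. (2014). Gouveia et al. (2015) relate approximate conic lifts to slack matrices. Fawzi (2019) and Saunderson (2020) give obstructions to exact second-order cone lifts. We have not found bounds on $\alpha(m,T)$ or $\rho(m,T)$ that exploit $T\ge2$ without a common center.

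## 3 Partial ellipsoidal approximation scheme

The scheme gives each group of constraints its own center and lets the base point move among these centers. Let $1\le T\le m$ and $g=\lceil m/T\rceil$.

**Algorithm 1** Partial ellipsoidal approximation for (P)

**Input:** the data of (P), normalized as in Section 2.1.

(a) Partition $\{1,\dots,m\}$ into nonempty groups $G_1,\dots,G_T$ of size at most $g$.

(b) For each $t$, find a maximizer $p_t$ of $\sum_{i\in G_t}\log s_i$ over the whole of $\Omega$. Set

$$
\omega_i=s_i(p_t)+\tfrac14q_i(p_t)\ \ (i\in G_t),\qquad D_t=\sum_{i\in G_t}\frac{a_ia_i^\top+6A_i}{\omega_i},\qquad D=\sum_tD_t .
$$

(c) Find a maximizer $\hat h$ of $h^\top A_0h$ subject to $h^\top Dh=1$. Set $w=\frac12\sum_t(\hat h^\top D_t\hat h)\,p_t$.

**Output:** the best point $\hat x$ among $0$, $w+\hat h$ and $w-\hat h$.

Since $0\in\Omega$, we have $s_i(p_t)>0$ for $i\in G_t$. The matrix $D$ is positive definite, because a null vector would span a line in $\Omega$. The model behind the algorithm is

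$$
\mathscr M=\Big\{\tfrac12\sum_ty_tp_t+h:\ \sum_ty_t=1,\ \ h^\top D_th\le y_t,\ \ t=1,\dots,T\Big\}. \tag{5}
$$

Eliminating $y_T$ shows that $\mathscr M$ is a $T$-model with $T-1$ auxiliary variables. It does not depend on $f$, and it contains $w$ and $w\pm\hat h$.

### 3.1 Approximation bound

**Theorem 2** *We have*

$$
\mathscr M\subseteq\Omega\subseteq\{x: x^\top Dx\le m(g+20)\}.
$$

*Proof* Let $x=\frac12p+h\in\mathscr M$ with $p=\sum_ty_tp_t$, and let $i\in G_t$. We have

$$
u_i(x)=\tfrac12+\tfrac12u_i(p)-a_i^\top h,\qquad q_i(x)\le\tfrac38q_i(p)+3q_i(h).
$$

Together with $1-2a_i^\top h\ge-(a_i^\top h)^2$, these give

$$
2s_i(x)\ \ge\ \big[u_i(p)-\tfrac34q_i(p)\big]-\big[(a_i^\top h)^2+6q_i(h)\big].
$$

The function $u_i-\frac34q_i=s_i+\frac14q_i$ is concave and nonnegative on $\Omega$, and it equals $\omega_i$ at $p_t$. As $y\ge0$, the first bracket is at least $y_t\omega_i$. The second is at most $\omega_i\,h^\top D_th\le y_t\omega_i$. Hence $x\in\Omega$.

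For the second inclusion, define for $x\in\Omega$ and $i\in G_t$

$$
\beta_i(x)=\frac{s_i(x)+q_i(x-p_t)}{s_i(p_t)}=1+\frac{\nabla s_i(p_t)^\top(x-p_t)}{s_i(p_t)}\ \ge0 .
$$

The optimality of $p_t$ over the convex set $\Omega$ gives $\sum_{i\in G_t}\beta_i(x)\le|G_t|$. Therefore

$$
\beta_i(x)\le g,\qquad\sum_{i=1}^m\beta_i(x)\le m. \tag{6}
$$

The vector $(\sqrt{s_i(x)},A_i^{1/2}x)$ has length $\sqrt{u_i(x)}$. By the triangle inequality,

$$
\sqrt{u_i(x)}\le\sqrt{\beta_i(x)s_i(p_t)}+\sqrt{q_i(p_t)} .
$$

We use this twice. First, the Cauchy–Schwarz inequality gives

$$
u_i(x)\le(\beta_i(x)+4)\,\omega_i\le(g+4)\,\omega_i .
$$

Second, since $\beta_i(0)s_i(p_t)=1+q_i(p_t)$,

$$
4u_i(x)+1\le8\beta_i(x)s_i(p_t)+8q_i(p_t)+1\le8\,(\beta_i(x)+\beta_i(0))\,\omega_i .
$$

By (1), $(a_i^\top x)^2+6q_i(x)\le(1-u_i(x))^2+6u_i(x)$. Combining these estimates with (1) and (6), we obtain

$$
x^\top Dx\le\sum_i\frac{u_i(x)^2+4u_i(x)+1}{\omega_i}\le(g+4)m+16m .\qquad\square
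$$

**Corollary 3** *The output of Algorithm 1 lies in $\mathscr M\cup\{0\}\subseteq\Omega$ and satisfies*

$$
f(\hat x)-f_{\min}\ \ge\ \frac{f_{\max}-f_{\min}}{(m+1)(\lceil m/T\rceil+21)} .
$$

*Proof* Add a constant to $f$ so that $f_{\min}=0$. Since $w\in\Omega$,

$$
\hat h^\top A_0\hat h=\tfrac12\big(f(w+\hat h)+f(w-\hat h)\big)-f(w)\le f(\hat x).
$$

By the choice of $\hat h$ and Theorem 2, every $x\in\Omega$ satisfies $x^\top A_0x\le m(g+20)f(\hat x)$. By (2), $f(-x/m)\ge0$. Hence

$$
f(x)\le f(x)+mf(-x/m)=(m+1)f(0)+\frac{m+1}m\,x^\top A_0x\le(m+1)(g+21)f(\hat x).\qquad\square
$$

*Remark 1* The algorithm needs $T+1$ convex programs, counting the analytic center, and one generalized eigenvector. We regard these as solved exactly. For $T=2$ the bound exceeds $1/m^2$ once $m\ge44$. For $T=m$ it equals $1/(22(m+1))$, which exceeds $1/m^2$ once $m\ge23$. Our bound is relative to $f_{\min}$, whereas that of Zhang and Xia (2026) also holds relative to $f(0)$.

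### 3.2 Optimality of the bound

No other $T$-model is asymptotically better, however many auxiliary variables it uses. The reason is that the linear terms in (3) affect fewer than $T$ directions.

**Theorem 4** *For $1\le T\le m-2$,*

$$
\alpha(m,T)\le\frac T{(m-T-1)^2},\qquad\rho(m,T)\ge\frac{m-T-1}{\sqrt T}.
$$

*Proof* Take $\Omega=\Delta$. Let $\mathscr M=\Phi(C)\subseteq\Delta$, where $\Phi$ is affine and $C$ has the form (3), and let $x_0\in\Delta$.

The subspace $N_0=\{v:b_t^\top v=0\ \forall t\}$ has codimension at most $T-1$. As $C$ is bounded, $B$ is positive definite on $N_0$. Hence the $B$-orthogonal complement $N_1$ of $N_0$ is complementary to $N_0$. With $E_0=\{v\in N_0:v^\top Bv\le1\}$, we have

$$
E_0\subseteq C\subseteq\sqrt T\,E_0+N_1 .
$$

Put $z=\Phi(0)$. Let $E$ and $W_1$ be the images of $E_0$ and $N_1$ under the linear part of $\Phi$. Then $E$ is a possibly degenerate ellipsoid centered at the origin in $V=\{x:\sum_ix_i=0\}$, and

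$$
z+E\subseteq\mathscr M\subseteq z+\sqrt T\,E+W_1 .
$$

Let $W$ be the span of $W_1$, $z$ and $x_0$. It has dimension at most $T+1$, and $W+V=\mathbb R^m$.

Give $U=\mathrm{span}\,E$ the inner product whose unit ball is $E$, and let $U_1$ be the orthogonal complement of $U\cap W$ in $U$. Extend $U_1$ to a complement of $W$ contained in $V$, and let $\Pi$ be the projection onto this complement along $W$. On $U$, the map $\Pi$ is an orthogonal projection, so $\Pi E\subseteq E$. Therefore $\Pi(\mathscr M\cup\{x_0\})\subseteq\sqrt T\,E$. Since $z\pm E\subseteq\Delta$, we conclude that

$$
|(\Pi x)_i|\le\sqrt T\,z_i\quad\text{for }x\in\mathscr M\cup\{x_0\},\qquad r:=\mathrm{Tr}\,\Pi\ge m-T-1. \tag{7}
$$

Because $\sum_i\Pi_{ii}=r>0$ and $\sum_iz_i=1$, some $i$ has $\Pi_{ii}>0$ and $\Pi_{ii}\ge rz_i$. Take $f(x)=(\Pi x)_i^2$. Then $f_{\min}=f(z)=0$ and $f_{\max}\ge f(e_i)=\Pi_{ii}^2$. By (7), $f\le T\Pi_{ii}^2/r^2$ on $\mathscr M\cup\{x_0\}$. This proves the first bound.

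Now suppose $\Delta\subseteq a+\rho\mathscr M$. Apply (7) to the $i$th coordinate at the point $(e_i-a)/\rho\in\mathscr M$, and sum over $i$. The terms in $a$ cancel because $\Pi a\in V$. We obtain $r/\rho\le\sqrt T$. $\square$

**Corollary 5** *As $m\to\infty$ with $T=o(m)$,*

$$
\alpha(m,T)=(1+o(1))\,\frac{T}{m^2}.
$$

*For fixed $\varepsilon>0$ and $T\le(1-\varepsilon)m$, we have $\alpha(m,T)=\Theta(T/m^2)$.*

This follows at once from Corollary 3 and Theorem 4.

## 4 Enclosure by a dilated model

The two sets that bracket $\Omega$ in Theorem 2 are not homothetic. We now show that, for small $T$, no homothetic pair can account for the gain.

### 4.1 Few constraints

The idea is that every $T$-body of large dimension has an approximate symmetry equal to $-I$ on most of the space. We build it on a block Krylov filtration, using the IMS localization identity from spectral theory (Cycon et al. 1987). Averaging over nested projections is also the idea behind the uniform approximation theorem of Lindenstrauss and Tzafriri (1976).

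**Theorem 6** *For all integers $m\ge2$ and $T,\ell\ge1$,*

$$
\rho(m,T)\ \ge\ \frac{m-1-2(T+1)^\ell}{1+\sqrt{5T}/\ell}.
$$

*Proof* Suppose $\Phi(C)\subseteq\Delta\subseteq a+\rho\,\Phi(C)$. Choose preimages in $C$ of the $m$ points $(e_i-a)/\rho$, and intersect $C$ with their affine hull. On this hull, $\Phi$ is a bijection onto the affine hull of $\Delta$, and both inclusions persist. We may therefore assume that $C\subseteq\mathbb R^{m-1}$ has the form (3) and that

$$
C\subseteq\Delta\subseteq a+\rho C,
$$

where $\Delta$ now denotes a full-dimensional simplex in $\mathbb R^{m-1}$.

Since $\pi^2<10$ and $C$ is compact, there is $\eta>0$ with $v^\top(B+\eta I)v\le10T/\pi^2$ on $C$. Change coordinates linearly so that this form becomes $|v|^2$. Then $0\preceq B_t\preceq I$ for all $t$.

Define

$$
F_0=\mathrm{span}\{b_t\},\qquad F_{j+1}=F_j+\sum_tB_tF_j ,
$$

so that $\dim F_{\ell-1}\le(T+1)^\ell$. Let $P_0$ be the orthogonal projection onto $F_0$. For $0<j<\ell$, let $P_j$ project onto $F_j\cap F_{j-1}^\perp$, and let $P_\ell$ project onto $F_{\ell-1}^\perp$. These projections sum to $I$. Since $B_t$ is symmetric and maps $F_j$ into $F_{j+1}$, we have $P_jB_tP_k=0$ whenever $|j-k|\ge2$.

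Put

$$
S=\sum_{j=0}^\ell\cos\frac{j\pi}\ell\,P_j,\qquad S'=\sum_{j=0}^\ell\sin\frac{j\pi}\ell\,P_j,\qquad\gamma=\cos\frac\pi\ell .
$$

Then

$$
SB_tS+S'B_tS'=\sum_{j,k}\cos\frac{(j-k)\pi}\ell\,P_jB_tP_k=\gamma B_t+(1-\gamma)\sum_jP_jB_tP_j .
$$

As $1-\gamma\le\pi^2/(2\ell^2)$, it follows that $SB_tS\preceq B_t+\frac{\pi^2}{2\ell^2}I$. Also $Sb_t=b_t$.

Let $\delta=5T/\ell^2$ and $\theta=1/(1+\sqrt\delta)$. For $v\in C$ and $v'=\theta Sv$,

$$
b_t^\top v'+v'^\top B_tv'\le\theta\,(b_t^\top v+v^\top B_tv)+\theta^2\delta\le\theta+\theta\sqrt\delta=1 .
$$

Thus $\theta SC\subseteq C$, and the affine map $x\mapsto\theta S(x-a)/\rho$ sends $\Delta$ into itself.

In barycentric coordinates this map is a nonnegative matrix with trace $1+\theta\,\mathrm{Tr}(S)/\rho$. Hence $\rho\ge-\theta\,\mathrm{Tr}\,S$. Finally, $S\preceq I$ and $S=-I$ on $F_{\ell-1}^\perp$, so

$$
-\mathrm{Tr}\,S\ge m-1-2\dim F_{\ell-1}\ge m-1-2(T+1)^\ell.\qquad\square
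$$

*Remark 2* Theorems 4 and 6 do not depend on the constraints being linear. For any $\varepsilon>0$, the facets of $\Delta$ can be replaced by $m$ large balls whose intersection lies between $\Delta$ and its $(1-\varepsilon)$-multiple about the centroid. The bounds for this set differ by a factor tending to $1$ as $\varepsilon\to0$. In (7) and the argument following it, one uses the vertices of the smaller simplex in place of the $e_i$.

### 4.2 Many constraints

Put $\mu_i(x)=u_i(x)/m$, and write $\mu(J)=\sum_{i\in J}\mu_i$. By (1), $\mu(x)$ is a probability vector for $x\in\Omega$. Hence the following convex inequalities in $x$ are valid on $\Omega$:

$$
\mu(J)\ge0, \tag{8}
$$

$$
\sum_k\mu(J_k)^2\le1\qquad(J_1,J_2,\dots\text{ pairwise disjoint}). \tag{9}
$$

**Lemma 7** *Let $c\ge0$. If some system of at most $T-1$ inequalities of types (8) and (9) implies $\mu_i\ge-c$ for all $i$, then $\rho(m,T)\le1+cm+\sqrt m$.*

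*Proof* Let $\mathscr O$ be defined by this system together with $\sum_iq_i(x)\le m$. Then $\Omega\subseteq\mathscr O$ by (1). For $x\in\mathscr O$, we have $a_i^\top x\le1+cm$ and $q_i(x)\le m$. With $\rho=1+cm+\sqrt m$, this gives

$$
s_i(x/\rho)\ge1-\frac{1+cm}\rho-\frac m{\rho^2}\ge0 .
$$

So $\mathscr M=\mathscr O/\rho$ is a $T$-body with $\mathscr M\subseteq\Omega\subseteq\rho\mathscr M$. $\square$

We now use overlapping groups, defined over a finite field. Those in the first construction come from the tree hashing of Wegman and Carter (1981).

**Theorem 8** *Let $\kappa\ge4$ be a prime power.*

(a) *If $d\ge1$ is an integer and $m\le\kappa^{2^d}$, then*
$$
\rho(m,3\kappa^{d+1})\le1+\sqrt m+\frac{2^dm}{\sqrt\kappa}.
$$

(b) *If $1\le r\le\kappa$ is an integer and $m\le r\kappa^2$, then*
$$
\rho(m,2\kappa^2+1)\le1+\sqrt m+\frac m{\lfloor\kappa/r\rfloor}.
$$

*Proof* Let $\mathbb F$ be the field with $\kappa$ elements.

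(a) Label the indices $i$ by distinct words in $\mathbb F^{2^d}$. Write the word of $i$ on the leaves of a complete binary tree of height $d$, and denote the letter at leaf $\nu$ by $H_\nu(i)$. Given $\sigma\in\mathbb F^d$, assign to a node $\nu$ of height $l\ge1$ with children $\nu',\nu''$ the value

$$
H_\nu(i)=H_{\nu'}(i)+\sigma_lH_{\nu''}(i).
$$

This value depends on $\sigma$ only through $\sigma_1,\dots,\sigma_l$.

List the $N=2^d-1$ internal nodes as $\nu_1,\dots,\nu_N$ in order of nondecreasing height. Let $R_0$ be the set of leaves, and obtain $R_j$ from $R_{j-1}$ by replacing the two children of $\nu_j$ with $\nu_j$. Define

$$
J_j^\sigma(i)=\{i':H_\nu(i')=H_\nu(i)\text{ for all }\nu\in R_j\}.
$$

These sets increase with $j$. The first is $\{i\}$, and the last is a level set of the root value.

Impose (8) on every level set of the root value, for every $\sigma$. This takes at most $\kappa^{d+1}$ inequalities.

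Next fix $j$, and let $\nu_j$ have height $l$ and children $\nu',\nu''$. Fix also $\sigma_1,\dots,\sigma_{l-1}$ and $(\xi,\zeta)\in\mathbb F^2$. For $\tau\in\mathbb F$, put

$$
Y_\tau=\{i':(H_{\nu'}(i'),H_{\nu''}(i'))\ne(\xi,\zeta),\ \ H_{\nu'}(i')+\tau H_{\nu''}(i')=\xi+\tau\zeta\}.
$$

The $Y_\tau$ are pairwise disjoint, since distinct lines through $(\xi,\zeta)$ meet only there. Split each $Y_\tau$ into classes according to the values at the nodes of $R_j\setminus\{\nu_j\}$, computed with $\sigma_l=\tau$. This is well defined because those nodes have height at most $l$. Impose one inequality (9) on the classes of all the $Y_\tau$ together.

Over all choices of $j$, $\sigma_1,\dots,\sigma_{l-1}$ and $(\xi,\zeta)$, the number of these inequalities is

$$
\sum_{l=1}^d2^{d-l}\kappa^{l+1}<2\kappa^{d+1}.
$$

Now fix $i$, $j$ and $\sigma_1,\dots,\sigma_{l-1}$, and take $(\xi,\zeta)=(H_{\nu'}(i),H_{\nu''}(i))$. When $\sigma_l=\tau$, the set $J_j^\sigma(i)\setminus J_{j-1}^\sigma(i)$ is either empty or one class of $Y_\tau$. By (9) and the Cauchy–Schwarz inequality, the average over $\tau$ of its $\mu$-value is at most $1/\sqrt\kappa$. Averaging over all $\sigma$ and summing over $j$, we obtain

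$$
0\le\kappa^{-d}\sum_\sigma\mu\big(J_N^\sigma(i)\big)\le\mu_i+\frac N{\sqrt\kappa}.
$$

Lemma 7 applies with $c=2^d/\sqrt\kappa$.

(b) Label the indices by distinct pairs $(\xi_i,k_i)\in\mathbb F^2\times\{1,\dots,r\}$. Choose $L=\lfloor\kappa/r\rfloor$ directions in $\mathbb F^2$. For each line $\Lambda$ in a chosen direction and each $k$, impose (8) on $\{i:\xi_i\in\Lambda,\ k_i=k\}$. This takes $L\kappa r\le\kappa^2$ inequalities.

For $\xi\in\mathbb F^2$, let $J_{\xi,k}$ consist of those $i$ with $k_i=k$ for which $\xi_i-\xi$ is a nonzero vector in a chosen direction. For each $\xi$, impose (9) on $J_{\xi,1},\dots,J_{\xi,r}$. This takes $\kappa^2$ more inequalities.

Summing (8), with $k=k_i$, over the $L$ chosen lines through $\xi_i$ gives

$$
0\le L\mu_i+\mu(J_{\xi_i,k_i})\le L\mu_i+1 .
$$

Lemma 7 applies with $c=1/L$. $\square$

**Corollary 9** *Fix $\varepsilon\in(0,1/2)$ and let $m\to\infty$.*

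(i) *If $T=o((\log m/\log\log m)^2)$, then $\rho(m,T)=(1-o(1))m$.*

(ii) *For some $T=\exp(O((\log\log m)^2))$, we have $\rho(m,T)=O(m/\log m)$.*

(iii) *There is $\delta>0$, depending on $\varepsilon$, such that $\rho(m,T)=O(m^{1-\delta})$ for $T\ge m^\varepsilon$.*

(iv) *If $\varepsilon m\le T\le(1-\varepsilon)m$, then $\rho(m,T)=\Theta(\sqrt m)$.*

*Proof* For (i), take $\ell=\lfloor\log m/(2\log(T+1))\rfloor$ in Theorem 6. Then $(T+1)^\ell\le\sqrt m$ and $\sqrt T/\ell\to0$. The matching upper bound is (4).

For (ii), use Theorem 8(a) with $d=\lceil\log_2\log_2m\rceil$ and $\kappa=16^d$.

For (iii), fix $d$ with $(d+1)2^{-d}<\varepsilon$, and let $\kappa$ be the least power of two with $\kappa^{2^d}\ge m$. For large $m$ we have $3\kappa^{d+1}\le m^\varepsilon$, and Theorem 8(a) gives the claim with $\delta=2^{-d-1}$.

For (iv), the lower bound follows from Theorem 4. For the upper bound, let $r=\lceil9/\varepsilon\rceil$, and let $\kappa$ be the least power of two with $r\kappa^2\ge m$. For large $m$ we have $2\kappa^2+1\le8m/r+1\le\varepsilon m$ and $\lfloor\kappa/r\rfloor=\Theta(\sqrt m)$. Apply Theorem 8(b). $\square$

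## 5 Example

The following calculation shows why the groups need different centers.

**Example 1** Let $\Omega=\Delta$, let $T$ divide $m$, and take groups of equal size with $1,2\in G_1$. Let $f(x)=(x_1-x_2)^2$, whose range is $[0,1]$. In the original coordinates, the analytic center is the centroid $\bar e$, and $s_i(x)=mx_i$.

Forming the Dikin ellipsoid of each group at the common center $\bar e$ gives the constraints

$$
\sum_{i\in G_t}(mx_i-1)^2\le1,\qquad t=1,\dots,T.
$$

On their intersection $f\le2/m^2$, whatever $T$ is.

In Algorithm 1, $p_t$ is the centroid of the face spanned by $G_t$. Thus $\omega_i=T$ and $h^\top D_th=(m^2/T)\sum_{i\in G_t}h_i^2$. The algorithm finds

$$
\hat h=\pm\frac{\sqrt{T/2}}m\,(e_1-e_2),\qquad w=\tfrac12(\bar e+p_1),\qquad f(w\pm\hat h)=\frac{2T}{m^2}.
$$

The factor $T$ comes from moving the base point to where the constraints of $G_1$ have more slack.

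## 6 Conclusion

Grouping remains effective without a common center. Among objective-independent inner models with $T=o(m)$ convex quadratic constraints, supplemented by one point, the optimal approximation bound is $(1+o(1))T/m^2$, and the model (5) attains it. The homothetic inclusion behind the concentric scheme does not carry over. It gains nothing asymptotically for $T=o((\log m/\log\log m)^2)$, and it loses $\Theta(\sqrt m)$ even at $T=m/2$.

Two questions remain open. The number of constraints needed for $\rho(m,T)=o(m)$ lies between $(\log m)^{2-o(1)}$ and $\exp(O((\log\log m)^2))$, and we do not know whether it is polylogarithmic. We also do not know whether the $T-1$ auxiliary variables in (5) can be avoided.
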